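# Two-Sample Testing Characterizes the Curse of the Horizon in MDP Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Sampling plans in any Markov Decision Process (MDP) with a number of simulator queries exponential in the horizon. Graph Sparse Sampling needs only polynomially many, provided that transition densities are available and overlap a given proposal. We determine when such a saving is possible. We specify a class of MDPs by the transition laws that may appear together in a layer, and by what the simulator reveals about them: densities, features, or nothing. For every such class, with a fixed number of actions, the query complexity of online planning is determined up to a polynomial by a one-step statistical problem. That problem is to test whether two groups of transitions are identically distributed or lead to almost disjoint sets of states. If such a test exists, planning is polynomial in the horizon and the inverse accuracy. Otherwise every planner needs exponentially many queries. For black-box simulators with bounded overlap on a compact space, the criterion is geometric: planning is polynomial exactly when laws that are close in Wasserstein distance cannot be almost disjoint.

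## 1 Introduction

An online planner uses a simulator to choose a good action at its current state. Sparse Sampling [Kearns et al., 2002] does so on any state space, but its cost is exponential in the horizon, and no planner avoids this on all MDPs. Random grids and stochastic meshes [Rust, 1997; Broadie and Glasserman, 2004; Belomestny et al., 2025] avoid it by letting many decisions share their successor states.

Lev-Yehudi and Indelman [2026] brought this idea to online control with Graph Sparse Sampling (GSS). Their polynomial bound uses transition densities, a state proposal, and a bound on the ratio of the two. They leave open the analysis of backups that do not use densities, and they identify the choice of proposal as the main limitation of the method.

These conditions are sufficient for one algorithm. They do not say which property of the dynamics makes sharing possible, or how much a simulator must reveal for a planner to exploit it. We answer both questions. Futures can be shared precisely when a statistical test can tell identical futures from almost disjoint ones. The test involves no rewards, policies, or horizon.

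### 1.1 Main Contributions

**Characterization.** We define an effective horizon from the sample complexity of this test. For every class of simulators, it gives the exponent of the planning complexity up to universal constants (Theorem 3). Each class is therefore either polynomial or exponential in the horizon (Corollary 4.1).

**Algorithmic contribution.** We turn any test into a planner (Theorem 1). The planner builds its own proposals and queries only states that it has reached. Its shared backups need only be slightly more accurate than predicting zero.

**Converse.** We turn any planner into a test (Theorem 2), with no restriction on how the planner searches. As an application, we determine exactly when densities can be dropped under the overlap assumption of GSS (Corollary 4.2).

### 1.2 Related Work

**Shared samples and coarse models.** The mesh methods above give sufficient conditions in terms of densities. The work closest to our backward pass is Belomestny [2026], who corrects a coarse table by a short multilevel recursion. He obtains exact accuracy exponents for specific regularity classes, at fixed discount and dimension. Operator splitting [Rakhsha et al., 2022] also corrects an approximate model using the true one, when the model error is small relative to the inverse horizon. Our planner has no model, metric, or table.

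**Local planning and coverage.** Growing a list of representative nodes is familiar from Yin et al. [2022], and our bound on its length is a coverability argument in the spirit of Xie et al. [2023]. Mhammedi et al. [2024] combine coverability with a local simulator and a realizable value class. The decision-estimation coefficient [Foster et al., 2021] bounds the complexity of general interactive problems. It is defined over whole models and policies, and its upper bounds also pay for estimating the model. Our criterion concerns single transitions and needs no value class or estimation term.

**Tools.** We use multilevel Monte Carlo [Giles, 2008; Beck et al., 2025] in the two-index form of Belomestny [2026]. Our classifiers combine the one-inclusion predictor [Haussler et al., 1994], its use with partial labels [Alon et al., 2021], and enumeration of labelings [Hopkins et al., 2022]. The converse uses a combination lock [Krishnamurthy et al., 2016] and the conditioning argument of Montanari [2008] and Raghavendra and Tan [2012].

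## 2 Background

**Markov Decision Process (MDP):** The state space $\mathcal S$ is standard Borel, there are $A\ge2$ actions, and the layers are $t=0,\dots,T-1$. A *node* $z=(s,a)$ of a layer has a reward $r(z)\in[0,1]$ and a successor law $p_z$. With $Pf(z)=\int f\,dp_z$, the optimal values satisfy
$$V_T^*=0,\qquad Q_t^*=r+PV^*_{t+1},\qquad V_t^*(s)=\max_aQ_t^*(s,a).$$
All functions and sets of states are measurable. Logarithms are natural unless a base is shown, and $C$ denotes a universal constant that may change between occurrences. For measures, $p\wedge q$ and $p\vee q$ are the minimum and maximum, and $|q|$ is the total mass.

**Simulator classes:** Each node also has a *tag* $u_z$, which is the side information that the simulator reveals. The tag is constant for a black-box simulator, equals $p_z$ when densities are available, and may be a feature vector. A *transition* is a pair $(u,p)$, a *family* is a set of transitions, and a *class* $\mathfrak F$ is a collection of families.

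An MDP belongs to $\mathfrak F$ if, in each layer, all its transitions lie in one family of $\mathfrak F$. Rewards and the assignment of transitions to nodes are arbitrary. The planner knows $\mathfrak F$ but is not told the families.

**Online planning:** A query at $z$ returns $r(z)$, $u_z$, and a fresh sample from $p_z$. The planner may query any action at the root $s_0$, or at a state returned earlier, in that state's layer. We write $N(T,\epsilon)\ge1$ for the least query budget with which some planner, on every MDP in $\mathfrak F$, returns $\hat a$ satisfying
$$Q_0^*(s_0,\hat a)\ge V_0^*(s_0)-\epsilon$$
with probability at least $9/10$. Throughout, $0<\epsilon\le1/8$.

**Two-sample tests:** A *probe* of length $\ell$ of a transition $(u,p)$ consists of $u$ and $\ell$ independent samples from $p$. Let $\mu,\mu'$ be finitely supported distributions on one family. An *$n$-test* receives length-$n$ probes of $n$ independent draws from $\mu$ and of $n$ independent draws from $\mu'$. It outputs a rejection probability $\psi\in[0,1]$, whose expectation we denote by $\Psi(\mu,\mu')$.

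The test is *valid* if $\Psi(\mu,\mu)\le1/3$ for every such $\mu$ on every family. It *detects* a pair $(F^+,F^-)$ of subsets of a family if $\Psi(\mu,\mu')\ge2/3$ for all $\mu$ on $F^+$ and $\mu'$ on $F^-$.

**Definition 1 (Testing complexity).** For $0<\eta\le1/4$, a family $F$, and $B\subseteq\mathcal S$, let
$$F_B^+=\{(u,p)\in F:p(B)\ge1-\eta\},\qquad F_B^-=\{(u,p)\in F:p(B)\le\eta\}.$$
Then $n(\eta)$ is the least $n$ for which a single valid $n$-test detects $(F_B^+,F_B^-)$ for all $F\in\mathfrak F$ and all $B$. If there is none, $n(\eta)=\infty$.

## 3 Weak-Backup Graph Sampling (WGS)

### 3.1 Classifiers and Local Trees

WGS uses the test only through the following proposition. A *classifier* $h$ maps a probe, possibly at random, to $\{0,1\}$. We write $h(z)$ for its mean on a fresh probe of $z$. Relative to a pair $(F^+,F^-)$, its error is
$$\mathrm{err}_h=\mathbf 1_{F^+}(1-h)+\mathbf 1_{F^-}h .$$

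**Proposition 1 (Classifiers from a test).** *Fix a valid $n$-test and $\tau,\delta\in(0,1)$. There are $m,\ell\le(2n/\tau\delta)^C$ and a procedure that maps $m$ probes of length $\ell$ to a set $\mathcal H$ of at most $3^m$ classifiers of such probes, with the following property. Suppose the probed transitions are i.i.d. from a law $\rho$ on a family, and the test detects a given pair $(F^+,F^-)$ in that family. Then, with probability at least $1-\delta$, some $h\in\mathcal H$ has $\rho(\mathrm{err}_h)\le\tau$.*

The proof is in Appendix A.1. The procedure receives no labels.

WGS also evaluates shallow trees. Consider $d$ consecutive layers, numbered from the deepest, and set
$$U_0=0,\qquad G_i=b_i+PU_{i-1},\qquad U_i(s)=\operatorname{clip}_{[0,T]}\max_aG_i(s,a).\tag{1}$$
Here $b_i(z)$ is the mean of a known statistic of the reward and a length-$\ell$ probe at $z$. The statistic takes values in $[-\Lambda,\Lambda]$, where $\Lambda\ge T$.

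**Proposition 2 (Local trees).** *For $\tau,\delta\in(0,1)$, the value $G_d(z)$ can be estimated within $\tau$, with probability at least $1-\delta$, from $\ell A^{Cd}(\Lambda/\tau)^C\log(2/\delta)$ queries. The sampling scheme does not depend on the statistics that define the $b_i$.*

The proof is in Appendix A.2.

### 3.2 Layered Structure

Fix $\eta$ with $n=n(\eta)<\infty$, and let $\beta=1-\eta/2$. Let $k$ be the least positive integer with $\beta^k\le\epsilon/(128k^2T^3)$, and set
$$\xi=\frac{\epsilon}{8kT^3},\qquad\theta=\frac{\xi}{16k},\qquad M=1+\Big\lceil\frac{26n^2k^2A^{2k}}{\theta}\Big\rceil,\qquad\alpha=\frac{\eta\xi\theta}{4MA^{2k}}.$$
Thus $\beta^k\le\theta$.

For a nonnegative function $f$ on the nodes $v$ layers below $z$, let $\mathcal R^vf(z)$ be its largest expectation over policies started at $z$. A *random step* samples a successor and then a uniform action.

**Forward pass.** This pass builds a proposal $\nu_t$ on the nodes of each layer. For $t<2k$, $\nu_t$ is the law reached from the root under uniform actions.

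To build $\nu_{t+2k}$, we grow a list $Z$ of layer-$t$ nodes, starting from one draw of $\nu_t$. Each new candidate $z\sim\nu_t$ is examined as follows.

1. For each $k\le v<2k$, apply Proposition 1 to the law of $v$ random steps from a uniform member of the list $(Z,z)$. Use $\tau=\theta/((M+1)A^{2k})$ and $\delta=1/4$, and call the result $\mathcal H_v$.
2. For every $v$ and $h\in\mathcal H_v$, use Proposition 2 to estimate, within $\theta$, the *gain*
$$\mathcal R^vh(z)-\sum_{y\in Z}\mathcal R^vh(y).\tag{2}$$
3. Append $z$ to $Z$ if some estimate is at least $4\theta$.

The list is complete once $J=\lceil(2/\alpha)\log(100MT)\rceil$ consecutive candidates are refused. The planner aborts if $|Z|>M$. Finally, $\nu_{t+2k}$ is the law of $2k$ random steps from a uniform member of $Z$.

**Backward pass.** This pass defines value functions $V_t^0,\dots,V_t^k$ in each layer, starting from $V_t^0=0$ and $V_T^j=0$. Let $\Delta_j=T\beta^{j-1}$. For $1\le j\le k$, form the normalized increment
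$$f_{t+1}^j=\operatorname{clip}_{[-1,1]}\big((V_{t+1}^j-V_{t+1}^{j-1})/\Delta_j\big).$$
Apply Proposition 1 to $\nu_t$, with $\tau=\alpha/2$ and $\delta=1/(100kT)$. Among the functions $g=\frac\eta2(2h-1)$, $h\in\mathcal H$, let $g_t^j$ minimize an estimate, accurate to $\alpha/4$, of the loss $\nu_t\big((|Pf_{t+1}^j-g|-\beta)_+\big)$. Then define
$$Q_t^j=r+PV_{t+1}^{j-1}+\sum_{i=j}^k\Delta_ig_t^i,\qquad V_t^j(s)=\operatorname{clip}_{[0,T]}\max_aQ_t^j(s,a).\tag{3}$$

The backups $g_t^j$ are fitted once and shared by all nodes of the layer. Each recursive use of (3) lowers $j$, so $Q_t^j$ is a tree of the form (1) of depth at most $j$, whatever the horizon.

> **Algorithm 1: Weak-Backup Graph Sampling**
> 1. For $t=0,\dots,T-1$, build the proposal $\nu_t$.
> 2. For $t=T-1,\dots,0$, fit the backups $g_t^1,\dots,g_t^k$ on $\nu_t$.
> 3. Estimate each $Q_0^k(s_0,a)$ within $\epsilon/4$, and return an action with the largest estimate.

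## 4 Theoretical Analysis

### 4.1 Coverage and Weak Backups

For a function on layer $t$, let $\|f\|_t=\sup_\pi\mathbb E^\pi|f(z_t)|$, where policies start at the root. The forward pass ensures that what is rare under $\nu_t$ is rare under every policy.

**Proposition 3 (Proposal coverage).** *With probability at least $0.98$, the forward pass does not abort, and for all $t$ and all $[0,1]$-valued $f$,*
$$\nu_t(f)\le\alpha\quad\Longrightarrow\quad\|f\|_t\le T\xi.$$
*The pass uses at most $(nA^k)^C$ queries.*

The proof is in Appendix A.3.

**Definition 2 (Weak backup).** A function $g$ on layer $t$ is a *$\zeta$-weak backup* of $f:\mathcal S\to[-1,1]$ if $\|(|Pf-g|-\beta)_+\|_t\le\zeta$.

The zero function already has error at most $1$. A weak backup improves this only to $\beta$, up to a small excess. The controlled backups of GSS, by comparison, need error of order $\epsilon/T$.

**Proposition 4 (Weak backups suffice).** *If each $g_t^j$ is a $\zeta$-weak backup of $f_{t+1}^j$, then*
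$$\max_a|Q_0^k(s_0,a)-Q_0^*(s_0,a)|\le T^2(\beta^k+k\zeta).$$

The proof is in Appendix A.4.

### 4.2 The Characterization and Its Implications

**Theorem 1 (Tests give planners).** *For every class and every $0<\eta\le1/4$,*
$$N(T,\epsilon)\le\min\Big\{A^{CT}\epsilon^{-C},\;\;n(\eta)^C\,(T/\epsilon)^{C\log(A)/\eta}\Big\}.$$

**Theorem 2 (Planners give tests).** *Let $N=N(T,\epsilon)$. Suppose that an integer $D\le T-1$ and a number $0<\eta\le1/4$ satisfy*
$$A^{(D-1)/2}\ge100N,\qquad(1-2\eta)^D>2\epsilon.$$
*Then $n(\eta)\le(ND/\epsilon)^C$.*

The proofs are in Appendices A.5 and A.6. The two bounds meet at the following quantity.

**Definition 3 (Effective horizon).** With $\lambda=\log(1/\epsilon)$, let
$$H(\epsilon)=\inf\{d\in\mathbb N:\ d\ge4\lambda,\ \ n(\lambda/d)\le A^d\},$$
where the infimum of the empty set is $\infty$.

**Theorem 3 (Characterization).** *There are universal constants $c,C>0$ such that, for every class, every $A\ge2$, every $T$, and every $\epsilon\le\min\{1/8,1/T\}$,*
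$$c\,\min\{T,H(\epsilon)\}-\log\tfrac1\epsilon\;\le\;\log_AN(T,\epsilon)\;\le\;C\min\{T,H(\epsilon)\}+C\log\tfrac1\epsilon.$$
*The lower bound holds for all $\epsilon\le1/8$.*

The proof is in Appendix A.7. For fixed $A$, each of $N/\epsilon$ and $A^{\min\{T,H\}}/\epsilon$ is at most a fixed power of the other. Root accuracy of order $1/T$ is the relevant regime when a planner is called at every step of an episode.

**Remark 1 (Discounting).** Suppose every transition enters a common state with probability at least $1-\gamma$. For $\eta<(1-\gamma)/2$, one of $F_B^\pm$ is always empty, so $n(\eta)=1$. Hence $H(\epsilon)=O(\log(1/\epsilon)/(1-\gamma))$, the usual effective horizon.

**Corollary 4.1 (Dichotomy).** *For every class and fixed $A$, exactly one of the following holds.*

1. *$n(\eta)<\infty$ for some $\eta>0$, and $N(T,\epsilon)$ is bounded by a polynomial in $T/\epsilon$.*
2. *$n(\eta)=\infty$ for all $\eta>0$, and $N(T,1/8)\ge A^{T/2-1}/100$ for all $T$.*

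We next treat black-box simulators. Write $W_1$ for the Wasserstein distance and $\mathrm{TV}(p,p')=\sup_B|p(B)-p'(B)|$.

**Corollary 4.2 (Planning without densities).** *Let $\mathcal S$ be a compact metric space, and let the class consist of one set $\mathcal P$ of laws, with constant tags. Consider the condition that, for some $\omega\in(0,1]$ and all $p,p'\in\mathcal P$,*
$$W_1(p,p')\le\omega\quad\Longrightarrow\quad\mathrm{TV}(p,p')\le1-\omega.\tag{4}$$
*If (4) holds, planning is polynomial, of degree $O(\log(A)/\omega)$. Conversely, suppose that $p\le Kq$ for all $p\in\mathcal P$, for some law $q$ and constant $K$. If (4) fails for every $\omega$, planning is exponential.*

**Remark 2 (Comparison with GSS).** Let $\mathcal P$ contain all densities on $[0,1]$ bounded by $2$. GSS is polynomial here, with overlap constant $2$. The uniform laws on the odd and on the even cells of a fine grid violate (4). So without densities no online planner is polynomial, whether its backups use kernels, nearest neighbors, or learning.

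The same criterion handles simulators that reveal more.

**Corollary 4.3 (Side information).** *Let $K\ge1$ and $\omega\in(0,1]$. Then $N(T,\epsilon)\le K^C(T/\epsilon)^{C\log(A)/\omega}$ in both of the following cases.*

1. *The tag is the law $p$, and each family has an unknown law $q$ with $|p\wedge Kq|\ge\omega$ for all its members.*
2. *The tag is $u\in\mathbb R^K$, and each family has unknown finite signed measures $q_1,\dots,q_K$ with $\|p-\sum_iu_iq_i\|_1\le1-\omega$ for all its members.*

Here $\|\cdot\|_1$ is the total mass of the absolute value. The corollaries are proved in Appendix A.8.

## 5 Conclusion

For classes defined by their one-step transitions, online planning and two-sample testing determine each other's query complexity. A test yields proposals and weak shared backups, and shallow trees make those backups accurate. Conversely, a planner that avoids the curse of the horizon can always be used as a test.

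**Limitations.** The results concern queries and not running time. WGS enumerates exponentially many classifiers, and its exponents are large, so GSS has the better bound where its assumptions hold. The characterization has a slack of $\epsilon^{-O(\log A)}$, which matters when $A$ is large. The lower bound applies to planners that query reached states, and it uses the freedom to assign transitions to nodes arbitrarily. Structure that links several layers may make planning easier.

**Future work.** It remains to determine when a computationally efficient test gives a computationally efficient planner, and to treat continuous actions.

## A Proofs and Derivations

### A.1 Proof of Proposition 1

We use two facts.

*One-inclusion [Haussler et al., 1994].* Let $I$ be finite, and let $\mathcal C\subseteq\{0,1\}^I$ have VC dimension $V$. There is a rule that predicts $y_i$ from $(y_j)_{j\ne i}$ and, for each $y\in\mathcal C$, errs on at most $V$ indices $i$.

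*Random splits.* Arrange $2j$ items in pairs. Independently for each pair, send a random member to a first group and the other to a second. Draw $n$ items uniformly with replacement from each group. The resulting tuple is within total variation $2n^2/j$ of $2n$ uniform draws from all the items. Indeed, the pair indices are i.i.d. uniform in both experiments. When they are distinct, which fails with probability at most $\binom{2n}2/j$, the two conditional laws agree.

**Empirical test.** Take $m+1$ probes of length $\ell=2n^2R$, and split probe $i$ into length-$n$ probes $X_i^{r,j}$, with $r\le R$ and $j\le2n$. For distributions $w,w'$ on the indices, define
$$\hat\Psi(w,w')=\mathbb E_{(i_1,\dots,i_{2n})\sim w^n\times w'^n}\;\frac1R\sum_{r=1}^R\psi\big(X_{i_1}^{r,1},\dots,X_{i_{2n}}^{r,2n}\big).$$
Condition on the probed transitions, and identify $w,w'$ with the induced distributions on them. Hoeffding's inequality for each index tuple gives $|\hat\Psi-\Psi|\le1/15$ for all $w,w'$, except with probability $2(m+1)^{2n}e^{-2R/225}$.

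**A class of small dimension.** For an index set $I$, let $\mathcal C(I)$ be empty if $\hat\Psi(w,w)>0.4$ for some $w$ on $I$. Otherwise, let it contain the labelings $y\in\{0,1\}^I$ such that $\hat\Psi(w,w')\ge0.6$ for all $w$ on $y^{-1}(1)$ and $w'$ on $y^{-1}(0)$.

If $\mathcal C(I)$ shatters $2j$ indices, averaging over random splits gives $0.6\le0.4+2n^2/j$. Its VC dimension is therefore at most $20n^2+1$.

**Classifiers.** For $y\in\{0,1,*\}^m$, the classifier $h_y$ treats its input as probe $m+1$. It sets $I=\{i:y_i\ne*\}\cup\{m+1\}$ and applies the one-inclusion rule of $\mathcal C(I)$. To make the rule symmetric, we order the probes by independent uniform numbers attached to them. Let $\mathcal H=\{h_y\}$.

Consider the labeling that gives $1$ to transitions in $F^+$, $0$ to those in $F^-$, and $*$ to the rest. On the Hoeffding event, its restriction to the set $I$ of all labeled indices among the $m+1$ lies in $\mathcal C(I)$. By exchangeability, the corresponding classifier satisfies
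$$\mathbb E\,\rho(\mathrm{err}_{h_y})\le\frac{20n^2+1}{m+1}+2(m+1)^{2n}e^{-2R/225}.$$
Polynomial choices of $m$ and $R$ make this at most $\tau\delta$. Markov's inequality finishes the proof. ∎

### A.2 Proof of Proposition 2

Measure values in units of $\Lambda$. Set $\hat U_{0,l}=\hat U_{i,-1}=0$. For $l\ge0$, let $\hat G_{i,l}(z)$ be the sum of the following independent terms:

- the average of $4^l$ draws of the statistic for $b_i(z)$;
- for each $0\le j\le l$, the average of $8^{l-j}$ independent copies of $\hat U_{i-1,j}(s')-\hat U_{i-1,j-1}(s')$, with $s'\sim p_z$.

Obtain $\hat U_{i,l}$ by maximizing and clipping as in (1).

We claim that $\hat U_{i,l}$ has root mean square error at most $e_i2^{-l}$ at every state, where $e_i=(5\sqrt A)^i$. This holds for $i=0$ and for $l=-1$. Inductively, the expectations telescope, so $\hat G_{i,l}$ has bias at most $e_{i-1}2^{-l}$. Its variance is at most
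$$4^{-l}+\sum_{j=0}^l8^{j-l}\cdot9e_{i-1}^24^{-j}\le19e_{i-1}^24^{-l}.$$
Its mean square error is thus at most $20e_{i-1}^24^{-l}$. Maximizing multiplies this by at most $A$, and clipping does not increase it. The claim follows.

If $\hat U_{i-1,l}$ costs at most $c_{i-1}16^l$ queries for all $l$, then $\hat U_{i,l}$ costs at most $A(\ell+2+4c_{i-1})16^l$. So we may take $c_i=\ell(7A)^i$.

Choose the least $l$ with $2^l\ge2e_d\Lambda/\tau$. By Chebyshev's inequality, $\hat G_{d,l}$ is accurate with probability at least $3/4$. Take the median of $O(\log(2/\delta))$ copies. ∎

### A.3 Proof of Proposition 3

**Step 1: a test forces partial overlap.** We show that each family $F$ has a measure $q$ with
$$|q|\le26n^2,\qquad|p\wedge q|\ge\eta/2\quad\text{for all }(u,p)\in F.\tag{5}$$
Start from $q=0$. While some member violates the second inequality, replace $q$ by $q\vee p$.

After $j$ such steps, $q=p_1\vee\dots\vee p_j$ has mass more than $j(1-\eta/2)$. Partition $\mathcal S$ according to which $p_i$ has the largest density. This gives disjoint sets $B_i$ with $\sum_ip_i(B_i)=|q|$, so at least $j/2$ indices have $p_i(B_i)\ge1-\eta$.

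Every split of these transitions into two groups is detected: take $B$ to be the union of the $B_i$ in the first group. If they contain $j'$ disjoint pairs, random splits give $2/3\le1/3+2n^2/j'$, so $j'\le6n^2$. Hence $j\le24n^2+2$, which proves (5).

**Step 2: cost and good events.** The choice of $k$ gives $1/\theta\le2^k$ and $1/\eta\le k$. Consequently $T$, $M$, $J$, $1/\alpha$, and $\log|\mathcal H_v|$ are all at most $(nA^k)^C$. At most $TMJ$ candidates are examined.

Each $\mathcal R^vh$ has the form (1), and the same queries serve all $h\in\mathcal H_v$. By Proposition 2, $(nA^k)^C$ queries make all gain estimates accurate, except with total probability $0.01$.

For a given list, let $\phi(z)$ be the probability that candidate $z$ is appended. If $\nu_t(\phi)>\alpha/2$, the chance of $J$ consecutive refusals is at most $1/(100MT)$. So, except with a further probability $0.01$, every completed list satisfies
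$$\nu_t(\phi)\le\alpha/2.\tag{6}$$
We work on these two events.

**Step 3: the list stays short.** Fix $t$ and $v\in[k,2k)$. In each of the layers $t,\dots,t+k-1$, split every transition law into $p\wedge q$ and a remainder, using that layer's measure from (5). Each remainder has mass at most $\beta$.

Start at any layer-$t$ node and follow any policy. The law of the node in layer $t+v$ splits as $\varrho'+\varrho''$. Here $\varrho''$ comes from paths that use the remainder in all $k$ layers, so $|\varrho''|\le\beta^k\le\theta$.

The part $\varrho'$ is dominated by a measure that depends on neither the start nor the policy. To obtain it, propagate each of the $k$ measures $q$ to layer $t+v$ under uniform actions, add the results, and multiply by $A^{2k}$. Its mass is at most $26n^2kA^{2k}$.

Let $z_1,z_2,\dots$ be the nodes appended on account of this $v$, with classifiers $h_1,h_2,\dots$. Each has true gain at least $3\theta$. Let $\varrho_i$ be a law attaining $\mathcal R^vh_i(z_i)$. Since $\varrho_j(h_i)\le\mathcal R^vh_i(z_j)$,
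$$\Big|\bigvee_{j\le i}\varrho_j'\Big|-\Big|\bigvee_{j<i}\varrho_j'\Big|\;\ge\;\varrho_i'(h_i)-\sum_{j<i}\varrho_j'(h_i)\;\ge\;2\theta.$$
There are therefore at most $13n^2kA^{2k}/\theta$ such nodes. Summing over the $k$ values of $v$ gives $|Z|\le M$, so the pass does not abort.

**Step 4: an uncovered candidate is likely to be appended.** Fix a completed list $Z$ in layer $t$, and a $[0,1]$-valued $f$ with $\nu_{t+2k}(f)\le\alpha$. Comparing any policy with uniform actions gives
$$\sum_{y\in Z}\mathcal R^{2k}f(y)\le MA^{2k}\alpha=\eta\xi\theta/4.\tag{7}$$
We show that $\mathcal R^{2k}f(z)>\xi$ implies $\phi(z)\ge1/2$.

Let $B_v$ be the set of states $s$ in layer $t+v$ with $\max_a\mathcal R^{2k-v}f(s,a)>\xi/4$. Let $E_v$ be the set of nodes $w$ in that layer with $p_w(B_{v+1})\ge1-\eta$.

Follow a policy attaining $\mathcal R^{2k}f(z)$. When the path first leaves the sets $B_v$, the conditional expectation of $f$ is at most $\xi/4$. So it stays in all of them with probability at least $3\xi/4$. The probability that it does so while avoiding $E_k,\dots,E_{2k-1}$ is at most $(1-\eta)^k\le\xi/4$. Hence some $v\in[k,2k)$ has
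$$\mathcal R^v\mathbf 1_{E_v}(z)\ge\xi/(2k)=8\theta.$$

Let $E_v'=\{w:p_w(B_{v+1})>\eta\}$. On this set $\mathcal R^{2k-v}f\ge\eta\xi/4$, so (7) gives
$$\sum_{y\in Z}\mathcal R^v\mathbf 1_{E_v'}(y)\le\theta.$$

Apply Proposition 1 to the pair defined by $B=B_{v+1}$. With probability at least $3/4$, some $h\in\mathcal H_v$ satisfies
$$\mathcal R^v\mathrm{err}_h(z)+\sum_{y\in Z}\mathcal R^v\mathrm{err}_h(y)\le(M+1)A^{2k}\tau=\theta.$$
Pointwise, $\mathbf 1_{E_v}-\mathrm{err}_h\le h\le\mathbf 1_{E_v'}+\mathrm{err}_h$. Since $\mathcal R^v$ is monotone and subadditive, the gain of $h$ is at least $6\theta$. Its estimate is accurate with probability at least $0.99$, so $\phi(z)\ge1/2$.

**Step 5: induction.** Step 4 gives $\mathcal R^{2k}f\le\xi+\min\{1,2\phi\}$, and hence
$$\|f\|_{t+2k}\le\xi+\|\min\{1,2\phi\}\|_t.$$
By (6), the function on the right has $\nu_t$-mean at most $\alpha$. For $t<2k$, we have directly $\|f\|_t\le A^{2k}\nu_t(f)\le\xi$. Induction gives $\|f\|_t\le(t+1)\xi\le T\xi$ whenever $\nu_t(f)\le\alpha$. ∎

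### A.4 Proof of Proposition 4

Extend (3) to $j=k+1$, so that $Q_t^{k+1}=r+PV_{t+1}^k$. Define
$$x_t^j=\big\|(|V_t^j-V_t^{j-1}|-\Delta_j)_+\big\|_t,\qquad y_t^j=\big\|(|Q_t^j-Q_t^{j-1}|-\Delta_j)_+\big\|_t .$$
We have $x_T^j=0$, and $x_t^1=0$ because $\Delta_1=T$. For $j\ge2$ we have $x_t^j\le y_t^j$, because clipping is nonexpansive and a policy can select the action with the largest difference.

By (3),
$$Q_t^{j+1}-Q_t^j=P\big(V_{t+1}^j-V_{t+1}^{j-1}-\Delta_jf_{t+1}^j\big)+\Delta_j\big(Pf_{t+1}^j-g_t^j\big).$$
The function inside the first parentheses has absolute value $(|V_{t+1}^j-V_{t+1}^{j-1}|-\Delta_j)_+$. Since $\Delta_{j+1}=\beta\Delta_j$ and $\|Pf\|_t\le\|f\|_{t+1}$, it follows that $y_t^{j+1}\le x_{t+1}^j+T\zeta$. Therefore
$$\|Q_t^{k+1}-Q_t^k\|_t\le T\beta^k+kT\zeta.$$

Also $Q_t^{k+1}-Q_t^*=P(V_{t+1}^k-V_{t+1}^*)$ and $V_{t+1}^*\in[0,T]$. Thus
$$\|Q_t^k-Q_t^*\|_t\le T\beta^k+kT\zeta+\|Q_{t+1}^k-Q_{t+1}^*\|_{t+1},$$
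where the last term is absent for $t=T-1$. Sum over $t$, and note that $\|f\|_0=\max_a|f(s_0,a)|$. ∎

### A.5 Proof of Theorem 1

Proposition 2 with $d=T$ and $b_i=r$ gives the first bound. It implies the second when $\eta<1/T$. So assume $\eta\ge1/T$, in which case $k=O(\eta^{-1}\log(T/\epsilon))$.

**Correctness.** Consider one fit, with target $f=f_{t+1}^j$, and let $B=\{f>0\}$. For $g=\frac\eta2(2h-1)$ there are three cases.

- If $|Pf(z)|\le1-\eta$, then $|Pf-g|(z)\le\beta$.
- If $Pf(z)>1-\eta$, then $p_z(B)\ge1-\eta$ and $0\le(Pf-g)(z)\le\beta+\eta(1-h(z))$.
- If $Pf(z)<-(1-\eta)$, then $p_z(B)\le\eta$ and $0\le(g-Pf)(z)\le\beta+\eta h(z)$.

So $(|Pf-g|-\beta)_+\le\mathrm{err}_h\le1$, relative to $(F_B^+,F_B^-)$. By Proposition 1, some $h$ has loss at most $\alpha/2$, and the selected function then has loss at most $\alpha$. By Proposition 3 it is a $T\xi$-weak backup.

Proposition 4 bounds the root error by $T^2(\theta+kT\xi)\le\epsilon/4$. With the final estimation error of $\epsilon/4$, the returned action is $\epsilon$-optimal.

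**Cost.** To estimate all losses in one fit, draw $O(\alpha^{-2}\log(kT|\mathcal H|))$ nodes from $\nu_t$. At each, estimate $Pf$ and all the $h(z)$ within a small multiple of $\alpha$.

Estimating $Pf$ requires values of $V_{t+1}^j$ and $V_{t+1}^{j-1}$ at sampled successors, within a small multiple of $\alpha\Delta_j$, where $\Delta_j\ge2^{-k}$. These are trees (1) of depth at most $k$, with $\Lambda=1+kT$. Evaluating a stored classifier needs one probe and causes no recursion.

By Proposition 2, all fits and the final estimate cost $(nA^k)^C$ queries, with total estimation failure probability at most $0.02$. The uses of Proposition 1 in the backward pass add $0.01$, and the forward pass adds $0.02$. Substituting the bound on $k$ completes the proof. ∎

### A.6 Proof of Theorem 2

Fix a planner with budget $N$. On transcripts that cannot arise in the class, we stop it with a default action if it makes an illegal query or exceeds its budget.

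Let $\gamma=\epsilon/(2D)$. Call a pair $(F^+,F^-)$ in a family *narrow* if there are a set $B$ and numbers $c_+\in[1-\eta,1]$ and $c_-\in[0,\eta]$ such that $p(B)\in[c_\pm,c_\pm+\gamma]$ on $F^\pm$. Steps 1–4 construct a valid test that detects all narrow pairs. Step 5 removes the restriction.

**Step 1: a lock.** Let $\mu,\mu'$ be supported on the two sides of a narrow pair. Define a random MDP as follows.

- The root is *live*. A later state is live if it lies in $B$, and *dead* otherwise.
- Each state in a layer $t<D$ has an independent uniform *secret* action.
- A node in a layer $t<D$ is *positive* if its state is live and its action is the secret. All other nodes are *negative*.
- Positive nodes receive independent transitions from $\mu$, and negative nodes from $\mu'$.
- The reward is $1$ at live states of layer $D$, and $0$ elsewhere.

Set $v_D^+=1$, $v_D^-=0$, and $v_t^\pm=v_{t+1}^-+c_\pm(v_{t+1}^+-v_{t+1}^-)$. By backward induction, positive nodes and live states have optimal value within $(D-t)\gamma$ of $v_t^+$. Negative nodes in layers $t<D$, and dead states, have value within the same distance of $v_t^-$. The root's secret therefore beats every other action by at least
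$$(1-2\eta)^D-2D\gamma>\epsilon.$$
So the planner returns it with probability at least $0.9$.

For uncountable $\mathcal S$, make the random choices once per cell of a finite partition refining $\{B,B^c\}$. Each realization is then a measurable MDP in the class. The run can be coupled with one that makes the choices state by state, as states appear. The two agree unless distinct observed states share a cell. Along refining partitions that separate points, this probability tends to zero. So the bound $0.9$ also holds for the state-by-state run.

**Step 2: the test statistic.** Let $b=2N+1$, $\tau_0=10^{-4}$, and $m=\lceil b^2N^3/\tau_0^2\rceil$. For arbitrary $\mu,\mu'$, take length-$N$ probes $X_1^+,\dots,X_m^+$ from $\mu$ and $X_1^-,\dots,X_m^-$ from $\mu'$. A *marking* labels every sample in these probes as live or dead.

Given a marking, simulate the planner on a lock with random secrets. When it first queries a node, draw a uniform index $i\le m$. Answer all queries at that node with the tag and successive samples of $X_i^+$ or $X_i^-$, according to the node's sign. When a state first appears in a layer, fix its status by the mark of the sample that produced it, and call the queried node its *parent*.

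Let $S$ be the maximum, over markings, of the probability that the planner returns the root's secret. This is a function of the probes alone.

For a narrow pair, mark the samples by membership in $B$. When the $N$ indices are distinct, the simulation averaged over the probes is the run of Step 1. Hence
$$\mathbb ES\ge0.9\,(1-N^2/m)\ge0.8.\tag{8}$$

We now show that $\mathbb ES\le0.52$ when $\mu=\mu'$. The difficulty is that the marking may depend on all the probes.

**Step 3: removing dependence when $\mu=\mu'$.** By symmetry, we can generate i.i.d. probes $Y_i^0,Y_i^1$ and independent uniform bits $\sigma_i$, and set $X_i^+=Y_i^{\sigma_i}$ and $X_i^-=Y_i^{1-\sigma_i}$. Condition on the $Y$'s, and choose a maximizing marking for each $\sigma$. Let $W_i$ consist of $\sigma_i$ and the marks of both $Y_i^0$ and $Y_i^1$. It has $b$ bits.

Let $i_1,i_2,\dots$ be independent uniform indices. Let $e_j$ be the conditional entropy of $W_{i_{j+1}}$ given $W_{i_1},\dots,W_{i_j}$ and all the indices. This sequence is nonincreasing and lies in $[0,b]$. So some $j_0\le bN^2/\tau_0$ satisfies $e_{j_0}-e_{j_0+N}\le\tau_0/N$.

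Let $\mathcal Z$ comprise all the indices and $W_{i_1},\dots,W_{i_{j_0}}$. Use $i_{j_0+1},\dots,i_{j_0+N}$ as the indices of the simulation. Given $\mathcal Z$, the run depends on $\sigma$ and the marking only through the corresponding $N$ variables $W$. The expected Kullback–Leibler divergence of their conditional law from the product of its marginals is
$$\sum_{j=0}^{N-1}(e_{j_0}-e_{j_0+j})\le\tau_0.$$

Because the $\sigma_i$ are independent, their mutual informations with $\mathcal Z$ sum to at most $j_0b$. The indices of the simulation are independent of the first $j_0$ indices and their $W$'s. So each bit used in the simulation has expected conditional divergence at most $j_0b/m$ from a uniform bit.

Define an *ideal* experiment in which, given $\mathcal Z$, the $N$ variables are independent and their bits are uniform. Each keeps its conditional law of marks given its bit, chosen arbitrarily if that bit had probability zero. By the chain rule, the divergence of the true experiment from the ideal one is at most
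$$\tau_0+Nj_0b/m\le2\tau_0.$$
By Pinsker's inequality, their success probabilities differ by at most $0.01$.

**Step 4: the ideal lock is hard.** In the ideal experiment, the sign of the $j$th new node is determined before its variable $W$ is used. Whichever sign it has, the choice between $Y^0$ and $Y^1$ is uniform and independent of the past and of the secrets.

We can therefore draw this choice in advance, together with two vectors of marks, one for each possible sign. Condition on all these draws, on $\mathcal Z$, and on the planner's coins. The secrets remain independent and uniform. They affect the answers only through the rewards in layer $D$.

Compute these rewards lazily. To find the status of a state with parent $(s,a)$, *ask* whether $a$ is the secret of $s$. If not, the parent is negative and the status is known. If so, find the status of $s$ recursively.

Let $\mathrm{ask}_t$ count the distinct layer-$t$ nodes asked about, and $\mathrm{yes}_t$ those with a positive answer. Each state has one parent, so
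$$\mathrm{ask}_{D-1}\le N,\qquad\mathrm{ask}_{t-1}\le\mathrm{yes}_t\quad(1\le t<D).$$

Fix a layer and an integer $i$, and consider the $i$th state of that layer to be asked about. Let $w_j$ be the probability that a $j$th distinct question is asked about it and answered positively. After $j-1$ negative answers, its secret is uniform on the $A-j+1$ remaining actions. So the probability that a $j$th question follows $j-1$ negative answers is $(A-j+1)w_j$.

This gives $(A-j)w_{j+1}\le(A-j+1)w_j-w_j$, so $w_j$ is nonincreasing. Chebyshev's sum inequality now yields
$$\sum_{j=1}^A(A-j+1)w_j\ge\frac{A+1}2\sum_{j=1}^Aw_j .$$
Summing over $i$, and using $(A+1)/2\ge\sqrt A$, we get $\mathbb E\,\mathrm{yes}_t\le A^{-1/2}\,\mathbb E\,\mathrm{ask}_t$. Therefore
$$\mathbb E\,\mathrm{ask}_0\le NA^{-(D-1)/2}\le0.01.$$

Unless the root is asked about, the run does not depend on its secret. The ideal success probability is thus at most $1/A+0.01$. With Step 3, $\mathbb ES\le0.52$.

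Average a constant number of independent copies of $S$, and reject if the average exceeds $2/3$. By (8), this is a valid $O(N^5)$-test that detects every narrow pair.

**Step 5: arbitrary pairs.** Let $G=\lceil1/\gamma\rceil$. Splitting by the value of $p(B)$ partitions $F_B^+$ and $F_B^-$ into $G$ parts each, so that all $G^2$ pairs of parts are narrow.

Apply Proposition 1 to the test of Step 4, with $\rho=(\mu+\mu')/2$ and $\tau=\delta=1/(100G^2)$. Consider all classifiers of the form
$$h=\max_{i\le G}\,\min_{j\le G}\,h_{ij},\qquad h_{ij}\in\mathcal H,$$
evaluated on a common probe. The logarithm of their number is polynomial in $N$ and $G$. So polynomially many fresh probes estimate all the differences $\mu(h)-\mu'(h)$ within $1/4$, with probability at least $0.9$. Reject if some estimate exceeds $1/2$.

If $\mu=\mu'$, all the differences vanish, so this test is valid.

Now let $\mu,\mu'$ be supported on $F_B^+,F_B^-$. With probability at least $0.99$, every pair of parts $(i,j)$ has a classifier $h_{ij}$ of error at most $1/(100G^2)$. Their combination errs only when one of them does. Its error under $\rho$ is therefore at most $0.01$, so $\mu(h)-\mu'(h)\ge0.98$. The test rejects with probability at least $0.89$, and its size is at most $(ND/\epsilon)^C$. ∎

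### A.7 Proof of Theorem 3

Let $\lambda=\log(1/\epsilon)$.

For the upper bound, the first bound of Theorem 1 gives $\log_AN\le CT+C\lambda$. If $H=H(\epsilon)$ is finite, apply the second with $\eta=\lambda/H$. Since $n(\eta)\le A^H$ and $\log(T/\epsilon)\le2\lambda$, it gives $\log_AN\le CH$.

For the lower bound, let $D=\lceil2\log_A(100N)+\lambda\rceil+1$. Since $\lambda\ge\log8$, we have $D\le C(\log_AN+\lambda)$. It suffices to show that $\min\{T,H\}\le CD$, which is immediate if $D\ge T$.

Otherwise, take any integer $d\ge8D$ and set $\eta=\lambda/d\le1/8$. Then
$$(1-2\eta)^D\ge e^{-4\eta D}\ge\sqrt\epsilon>2\epsilon.$$
Theorem 2 gives $n(\lambda/d)\le(ND/\epsilon)^C\le A^{C'D}$ for a universal integer $C'\ge8$. Taking $d=C'D$ shows that $H\le C'D$. ∎

### A.8 Proofs of the Corollaries

**Corollary 4.1.** The first case is Theorem 1. In the second, suppose that $N(T,1/8)<A^{T/2-1}/100$. Theorem 2 with $D=T-1$ then makes $n(\eta)$ finite for small $\eta$, a contradiction. ∎

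**Corollary 4.2.** Assume (4), and let $\eta=\omega/4$. Laws on opposite sides of a pair $(F_B^+,F_B^-)$ have total variation distance at least $1-\omega/2$. Their Wasserstein distance therefore exceeds $\omega$.

The space of laws on $\mathcal S$ is compact in $W_1$. Partition it into $G$ sets of diameter at most $\omega/4$. Draw $6G$ transitions from each group. Use probes long enough that all their empirical laws are within $\omega/8$ of the true ones, with probability at least $5/6$. By compactness, one length works for all laws. Accept if some two empirical laws from opposite groups are within $\omega/2$.

On opposite sides of a pair, the test rejects with probability at least $5/6$. Now let $\mu=\mu'$. By exchangeability, the first transition of the first group shares its set with no transition of the second group with probability at most $G/(6G+1)$. So the test rejects with probability at most $1/3$, and Theorem 1 applies.

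Conversely, suppose (4) fails for every $\omega$. Choose $p_i,p_i'\in\mathcal P$ with $W_1(p_i,p_i')\to0$ and $\mathrm{TV}(p_i,p_i')\to1$. Their densities are bounded by $K$, so along a subsequence they converge weakly in $L^2(q)$. The two limits coincide, because they agree on Lipschitz functions.

Finite tensor products of these densities also converge weakly, as one checks on product functions and extends by density. Writing $\delta_p$ for the point mass at $p$, every test therefore satisfies
$$\Psi(\delta_{p_i},\delta_{p_i'})-\Psi(\delta_{p_i},\delta_{p_i})\to0.$$
For any $\eta>0$ and large $i$, some $B$ has $p_i(B)\ge1-\eta$ and $p_i'(B)\le\eta$. A test as in Definition 1 would keep the difference at least $1/3$. So $n(\eta)=\infty$ for all $\eta$, and Corollary 4.1 applies. ∎

**Corollary 4.3.** By Theorem 1, it suffices to exhibit tests.

In case 1, let $\eta=\omega/8$, and reject when $\|\frac1n\sum_i(p_i-p_i')\|_1\ge2-\omega/2$. This always happens on opposite sides of a pair.

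If $\mu=\mu'$, split each law into $p\wedge Kq$ and a remainder. The remainders contribute at most $2-2\omega$ to the norm. The other parts have $q$-densities of squared $L^2(q)$ norm at most $K$, so their expected contribution is at most $\sqrt{2K/n}$. By Markov's inequality, the test is valid for $n\ge8K/\omega^2$.

In case 2, let $\eta=\omega/4$. The linear function $u\mapsto\sum_iu_i\,(q_i(B)-q_i(B^c))$ is at least $\omega/2$ on $F_B^+$ and at most $-\omega/2$ on $F_B^-$. Reject when some linear function is positive on all tags of the first group and negative on all tags of the second.

If $\mu=\mu'$, swap the $i$th tags of the two groups at random, independently for each $i$. Each sign pattern on the $2n$ tags matches at most one outcome of the swaps. By Sauer's lemma, the rejection probability is at most $(2en/K)^K2^{-n}$, which is below $1/3$ for $n=CK$. ∎
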